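# Learning Forward and Backward Generators at the Parametric Rate without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust tests of the Markov property fit two conditional densities, a forward and a backward generator. Each is modelled by a parametric family, such as Gaussian mixtures, whose parameters vary with the conditioning value. Existing theory treats the two fits separately, and its rates depend on the smoothness of that variation. We show that no such smoothness is needed when the two models are used together. If both generators are close to a family with $W$ parameters, they can be estimated from $T$ observations at rate $W\sqrt{\kappa/T}$ in root mean square total variation, up to logarithms and the approximation error. Here $\kappa$ bounds the ratio of the joint density of consecutive observations to the product of its marginals. The parameters may be arbitrary measurable functions of the conditioning value, and the resulting model is in general infinite-dimensional. The rate is minimax optimal up to logarithms. With a model for only one generator, no estimator is uniformly consistent. With models for both, no estimator can in general beat $T^{-1/4}$ in $L_2$. The total variation rate nevertheless suffices for the Markov test to have asymptotically exact size.

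## 1 Introduction

Conditional distributions are the basic objects of time series modelling, and recent tests of the Markov property need two of them. The forward generator is the density of $X_{t+1}$ given $X_t$, and the backward generator is the density of $X_t$ given $X_{t+1}$. Building on Chen and Hong (2012) and Shi et al. (2020), Zhou et al. (2023) fit both by mixture density networks (Bishop, 1994) and combine them in a doubly robust statistic.

Their analysis makes two kinds of assumption. A *shape* assumption says that each conditional density is close to a Gaussian mixture. A *smoothness* assumption says that the weights, means and variances have $\gamma$ derivatives in the conditioning value. Smoothness limits their rate to $T^{-\gamma/(2\gamma+d)}$ in dimension $d$, and their size guarantee requires at least $\gamma>d/2$. For a single generator, some assumption of this kind is unavoidable. The two generators, however, are the normalized rows and columns of one joint density. What can be learned from the two shape assumptions alone?

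Three lines of work bear on this question. The theory of conditional and transition density estimation gives sharp rates in terms of the regularity or entropy of the map from the conditioning value to the density (Sart, 2014; Norets and Pati, 2017; Bilodeau et al., 2023). We place no direct restriction on that map.

The theory of conditionally specified distributions shows that if both conditionals belong exactly to exponential families, then so does the joint density (Bhattacharyya, 1943; Arnold and Strauss, 1991). Arnold et al. (2001) survey the area, and Immer et al. (2023) and Bodik and Chavez-Demoulin (2023) use related identities to identify causal direction. These arguments solve exact functional equations for particular families. For general families, or under misspecification, the joint model need not be finite-dimensional.

Closest in method is the work of Livni and Mansour (2019), Coregliano and Malliaris (2024) and Holzman et al. (2026) on subsets of a product space whose axis-parallel sections form VC classes. The last of these proves a uniform law of large numbers when the joint law is absolutely continuous with respect to the product of its marginals. We borrow from this line the idea that a few sampled columns nearly determine all the rows. We know of no earlier parametric rate for conditional densities under general two-sided assumptions.

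In this article we prove such a rate. First, we give an oracle inequality for an arbitrary family of shapes (Theorem 2). The estimator is of minimum distance type (Yatracos, 1985), and the main new ingredient is a multiscale construction of witness functions with short descriptions (Theorem 1). Second, we show that the rate is optimal, that both shape assumptions are needed, and that the choice of loss is essential (Theorem 3). In particular, arguments that bound the Hellinger risk cannot get past $T^{-1/4}$. Third, we show that the resulting generators justify the doubly robust Markov test without smoothness (Theorem 4). The results are information-theoretic: we do not give an efficient algorithm, and we make no claim about networks trained by maximum likelihood.

Section 2 sets up the problem, Section 3 defines the estimator, and Section 4 states its guarantees. Proofs are in the Appendix.

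## 2 Model and Loss Function

### 2.1 Two-sided shape assumptions

Let $X_t\in\mathbb R^d$ be strictly stationary, and let $p^*$ be the density of $(X_t,X_{t+1})$. For any density $p$ on $\mathbb R^d\times\mathbb R^d$, write $p_1,p_2$ for its marginals and
$$f^p_x=p(x,\cdot)/p_1(x),\qquad b^p_y=p(\cdot,y)/p_2(y)$$
for its generators. Where a ratio is undefined, we use a fixed arbitrary density. For nonnegative functions put $h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, so that $h^2(g,g')\le\|g-g'\|_1$.

Given a family $\mathcal H$ of densities on $\mathbb R^d$, the approximation error of the two shape assumptions is
$$\varepsilon^2(p,\mathcal H)=\int\inf_{g\in\mathcal H}h^2(f^p_x,g)\,p_1(x)\,dx+\int\inf_{g\in\mathcal H}h^2(b^p_y,g)\,p_2(y)\,dy .$$
The infima are inside the integrals, so the approximating density may depend on the conditioning value in any way. We measure the strength of dependence by
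$$\zeta(p,\kappa)=\iint p(x,y)\,1\{p(x,y)>\kappa\,p_1(x)p_2(y)\}\,dx\,dy,\qquad\kappa\ge1 .$$

It suffices to work with a finite family $\mathcal F$ of densities, which we call a *dictionary*. Indeed, if $\mathcal F$ is a $1/T$-net of $\mathcal H$ in $L_1$, then
$$\varepsilon^2(p,\mathcal F)\le2\varepsilon^2(p,\mathcal H)+4/T. \tag{1}$$
We say that $\mathcal H$ has $W$ parameters if it is indexed by a subset of $[0,1]^W$ with $\|g_\theta-g_{\theta'}\|_1\le R\|\theta-\theta'\|_\infty$ for some $R\ge1$. In that case there is a net with $\log|\mathcal F|\le W\log(2RT)$.

### 2.2 Loss function

We use the loss
$$\mathcal L(p',p)=\int\|f^{p'}_x-f^p_x\|_1^2\,p_1(x)\,dx+\int\|b^{p'}_y-b^p_y\|_1^2\,p_2(y)\,dy .$$
It bounds the mean squared errors of both conditional characteristic functions, at all frequencies simultaneously. These errors control the bias of the doubly robust statistic.

The following heuristic motivates our construction. Suppose that $\kappa$ is bounded, that $\log|\mathcal F|\approx V$, and that two densities satisfying both shape assumptions differ on a set of probability $s$. Each row of this set is one of $e^{O(V)}$ candidates, so about $V/s$ random columns identify it. Each column takes $O(V)$ bits to describe. The set is therefore approximated within a class of log-cardinality $V^2/s$. Over such a class, the empirical measure of $n$ observations deviates by about $\sqrt{s\,(V^2/s)/n}=V/\sqrt n$, whatever the value of $s$.

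A proof must also handle misspecification, differences at several scales, and the squaring of each row's error in $\mathcal L$.

## 3 Estimation Procedure

Fix a dictionary $\mathcal F$ of finite-valued Borel densities and an integer $n\ge3$. Put
$$V=\log(n|\mathcal F|),\qquad K=\lceil\log_2n\rceil,\qquad\mathcal T=\{2^{-1},\dots,2^{-K}\},$$
$$\mathcal G=\{(i/n)g:\ i=0,\dots,2n,\ g\in\mathcal F\}.$$
Then $V\ge1$ and $|\mathcal G|\le e^{2V}$. We call the elements of $\mathcal T$ *levels*. For densities $p,p'$, we write $Pu=\iint up$ and $P'u=\iint up'$.

### 3.1 Witness functions

For $a,b\ge0$ and a level $\tau$, define the thresholded sign
$$\operatorname{sg}_\tau(a,b)=\operatorname{sign}(a-b)\,1\{|a-b|>\tau(a+b)\}.$$
A guess $w\in\{-1,0,1\}$ for this sign incurs the loss
$$\begin{aligned}
\ell_\tau(0;a,b)&=\min\{\tau(a+b),\ [\,|a-b|-\tau(a+b)]_+\},\\
\ell_\tau(\pm1;a,b)&=\min\{\tau(a+b),\ [\tau(a+b)\mp(a-b)]_+\}.
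\end{aligned}$$
The loss lies in $[0,\tau(a+b)]$ and vanishes at $w=\operatorname{sg}_\tau(a,b)$. As a function of $(a,b)$, it is positively homogeneous and $2$-Lipschitz in the $\ell_1$ norm. When $a+b=1$, the quantity $\ell_\tau(0;a,b)$ is the length of $[\tau,2\tau]\cap[0,|a-b|]$. Hence, for every level $\delta$,
$$\sum_{\tau\ge\delta}\ell_\tau(0;a,b)=[\,|a-b|-\delta(a+b)]_+ . \tag{2}$$

Let $\mathcal W_\tau$ be the set of functions $y\mapsto\operatorname{sg}_\tau(g(y),g'(y))$ with $g,g'\in\mathcal G$. It contains $0$ and has at most $e^{4V}$ elements. Let $\xi=(\xi_{j,e}:j\ge1,\ e\in\mathcal F)$ be an auxiliary array of independent variables, where $\xi_{j,e}$ has density $e$. Given $\xi$, Algorithm 1 turns a finite description into a function of $(x,y)$.

> **Algorithm 1. Construction of a witness function.**
>
> **Input:** Levels $\delta\le\tau$, an integer $N\ge1$, and triples $(e_j,g_j,g_j')\in\mathcal F\times\mathcal G\times\mathcal G$ for $j\le m_\tau$, where $m_\sigma=N\sigma/\delta$.
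>
> **Step 1:** Set $Y_j=\xi_{j,e_j}$.
>
> **Step 2:** For each $x$ and each level $\sigma\in[\delta,\tau]$, let $\widehat w_{\sigma,x}$ minimize $\sum_{j\le m_\sigma}\ell_\sigma(w(Y_j);g_j(x),g_j'(x))$ over $w\in\mathcal W_\sigma$. Break ties in a fixed order.
>
> **Step 3:** Find the smallest level $\sigma\in[\delta,\tau]$, if any, at which
> $$\sum_{j\le m_\sigma}\ell_\sigma(0;g_j(x),g_j'(x))>\delta\sum_{j\le m_\sigma}\{g_j(x)+g_j'(x)\}.$$
> Call this level and all larger ones *active* for $x$. Put $w_\sigma(x,y)=\widehat w_{\sigma,x}(y)$ at active levels, and $w_\sigma(x,y)=0$ at the others.
>
> **Step 4:** Starting from $s_{\delta/2}=0$, put $s_\sigma=w_\sigma$ where $w_\sigma\ne0$, and $s_\sigma=s_{\sigma/2}$ elsewhere.
>
> **Output:** $u_\tau=\tau(s_\tau-s_{\tau/2})/16$.

Step 2 reconstructs each row from the sampled columns. Step 3 switches off rows on which the signal is weak. Step 4 lets larger levels, which use more columns, correct the mistakes of smaller ones.

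Let $\mathcal U_m=\mathcal U_m(\xi)$ consist of all outputs with $m_\tau=m$, closed under changing sign and interchanging $x$ and $y$. Its elements are bounded by $1$ in absolute value, and
$$|\mathcal U_m|\le4K^2e^{5mV}\le e^{8mV}. \tag{3}$$
Define the penalty
$$A(p)=\varepsilon^2(p,\mathcal F)+\inf_{\kappa\ge1}\{\zeta(p,\kappa)+\kappa V^2/n\}.$$
The witness functions separate any two distant densities with small penalties.

**Theorem 1.** *For densities $p,p'$, let*
$$\mathcal E(p,p')=\mathbb E_\xi\sup_{m\ge1}\max_{u\in\mathcal U_m}\big[(P-P')u-(P+P')u^2-18mV/n\big]_+ .$$
*There is an absolute constant $C$ such that*
$$\mathcal L(p',p)\le CK^4\{\mathcal E(p,p')+A(p)+A(p')\}.$$

### 3.2 Minimum distance estimator

Given $X_1,\dots,X_T$ and a gap $t_0\ge1$, let $n=\lfloor T/(t_0+1)\rfloor$. Let $\mathbb P_n$ be the empirical distribution of the pairs $(X_{i(t_0+1)-1},X_{i(t_0+1)})$, $i\le n$. Define
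$$D(p)=\mathbb E_\xi\sup_{m\ge1}\max_{u\in\mathcal U_m}\big[(\mathbb P_n-P)u-Pu^2-9mV/n\big]_+ .$$
Our estimator $\widehat p$ is a density that minimizes $D+A$ to within $1/n$. The estimated generators are $f^{\widehat p}$ and $b^{\widehat p}$.

The estimator needs no knowledge of $\kappa$ or of the approximation error. Because $\xi$ is integrated out, it depends on the data alone. It can also be chosen measurably. Indeed, $D$ is $2$-Lipschitz in $L_1$, so it suffices to search a countable set of densities $p$ for which the points $(p,A(p))$ are dense in the graph of $A$ in $L_1\times\mathbb R$.

## 4 Theory

### 4.1 Convergence rate of the generators

We impose one condition on the series, which need not be Markov.

**Assumption 1.** The series is strictly stationary, $(X_t,X_{t+1})$ has a density $p^*$, and the $\beta$-mixing coefficients obey $\beta(t)\le c_1e^{-c_2t}$ for known $c_1,c_2>0$.

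We take $t_0$ to be the least positive integer with $c_1e^{-c_2t_0}\le T^{-2}$, and assume that $T$ is large enough that $n\ge3$. Three examples show the scope of the model.

**Example 1.** Fix a set $\mathcal X\subseteq\mathbb R^d$ and $R\ge1$. Consider the $G$-component Gaussian mixtures with means of norm at most $R$, covariance eigenvalues in $[R^{-2},R^2]$, and mass at least $1/2$ on $\mathcal X$. Let $\mathcal H_G$ consist of these mixtures conditioned on $\mathcal X$. Two components are within $R|\mu-\mu'|+R^2\|\Sigma-\Sigma'\|_F$ of each other in $L_1$, by the Fisher information along the segment joining them. Conditioning multiplies $L_1$ distances by at most $4$. Thus $\mathcal H_G$ has a $1/T$-net with $\log|\mathcal F|\le CGd^2\log(GdRT)$.

**Example 2.** A tiny misspecification allows many free parameters even when $G=2$. Let $\phi$ and $\phi_j$ be the densities of $N(0,1)$ and $N(j/J,\sigma^2)$, with $\sigma=1/(4J\sqrt{\log T})$. For any $a_1,\dots,a_J\in[0,\sigma^2]$, consider the reversible Markov chain with
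$$p^*=\Big(1-\sum_ja_j\Big)\phi\otimes\phi+\sum_ja_j\,\phi_j\otimes\phi_j .$$
This density is within constant factors of $\phi\otimes\phi$. So Assumption 1 holds, and $\zeta(p^*,\kappa)=0$ for an absolute constant $\kappa$. Keeping only $\phi$ and the nearest $\phi_j$ in each generator gives $\varepsilon^2(p^*,\mathcal H_2)=O(T^{-2})$, with $\mathcal X=\mathbb R$ and $R=1/\sigma$.

**Example 3.** Even the exact model can be infinite-dimensional. Let $S\subseteq[0,1]^2$ be any symmetric Borel set that is closed under decreasing either coordinate, and consider the Markov chain with $p^*\propto1+1_S$ on $[0,1]^2$. Both generators belong to the one-parameter family $(1+1_{[0,\theta]})/(1+\theta)$ on $[0,1]$.

**Theorem 2.** *Under Assumption 1, for every dictionary $\mathcal F$,*
$$\mathbb E\,\mathcal L(\widehat p,p^*)\le C\varrho_T,\qquad
\varrho_T=\log^5T\,\inf_{\kappa\ge1}\Big\{\varepsilon^2(p^*,\mathcal F)+\zeta(p^*,\kappa)+\frac{\kappa\log^2(T|\mathcal F|)}{T}\Big\},$$
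*where $C$ depends only on $c_1$ and $c_2$.*

For a family with $W$ parameters and a density ratio bounded by $\kappa$, the stochastic term is $\kappa W^2/T$ up to logarithms. The dimension enters only through $W$ and $\kappa$. For strongly dependent series $\kappa$ can be exponential in $d$, and Theorem 3 shows that this factor cannot be removed in general.

**Example 1 revisited.** By (1), for every $\kappa\ge1$,
$$\mathbb E\,\mathcal L(\widehat p,p^*)\le C\log^7(GdRT)\big\{\varepsilon^2(p^*,\mathcal H_G)+\zeta(p^*,\kappa)+\kappa G^2d^4/T\big\}.$$
For comparison with Zhou et al. (2023), fix $d$ and a compact support $\mathcal X$, and impose their Assumption 2(i), (ii) and (iv) on both generators. That is, the generators are bounded away from zero and are uniformly within $O(G^{-\omega_1})$ of $G$-component mixtures, whose means are bounded and whose scales lie between multiples of $G^{-\omega_2}$ and $1$. Then the density ratio is bounded, and the inequality $h^2(f,g)\le\int(f-g)^2/f$ gives $\varepsilon^2(p^*,\mathcal H_G)=O(G^{-2\omega_1})$. Up to logarithms, our root risk is
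$$G^{-\omega_1}+G\,T^{-1/2}.$$
Their Theorem 3 also needs the smoothness condition in their Assumption 2(iii). In the stronger $L_2$ loss, it gives
$$G^{-\omega_1}+G^{(\gamma+d)/(2\gamma)+4\omega_2}\,T^{-\gamma/(2\gamma+d)}.$$
Taking $G\asymp T^{1/(2\omega_1+2)}$ in our bound yields $\varrho_T=O(T^{-\omega_1/(\omega_1+1)}\log^7T)$.

For $d>1$ we have used multivariate components, whereas they factorize over coordinates. Theorem 2 covers a factorized family whenever it has finitely many parameters as a function of the response, in the sense of Section 2.1.

**Examples 2 and 3 revisited.** In both cases the risk is $O(T^{-1}\log^7T)$. The bound is uniform over all $J\le T$ and all weights in Example 2, and over all sets $S$ in Example 3.

### 4.2 Optimality

In the next theorem, "chains" means stationary Markov chains on $\mathbb R$ with a pair density and $\beta(t)\le(3/4)^t$. The forward risk of an estimator $\widehat f$ is $\mathbb E\int\|\widehat f_x-f_x^{p^*}\|_1^2\,p_1^*(x)\,dx$.

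**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold.*

1. *Let $k\ge1$ be an integer and $G\ge2$ be even, with $kG^2\le T$. For some dictionary with $|\mathcal F|\le k2^G$, the minimax forward risk over chains with $\varepsilon^2(p^*,\mathcal F)=\zeta(p^*,2k)=0$ is at least $ckG^2/T$. For $k=1$, the bound also holds over chains with $\zeta(p^*,2)=0$ whose two generators are exactly mixtures of $N(3,1),N(6,1),\dots,N(3G,1)$.*

2. *Over chains with $\zeta(p^*,2)=0$ whose forward generator is exactly a mixture of $N(3,1)$ and $N(6,1)$, the minimax forward risk is at least $c$ for every $T$.*

3. *For some dictionary with $|\mathcal F|\le6\sqrt T$, every estimator satisfies*
$$\sup\ \mathbb E\iint\{\widehat f_x(y)-f_x^{p^*}(y)\}^2\,dx\,dy\ge cT^{-1/2}.$$
*The supremum is over chains on $[0,1]$ with uniform marginals, $1/2\le p^*\le3/2$ and $\varepsilon^2(p^*,\mathcal F)=0$. The same bound holds for the integrated squared Hellinger loss.*

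Part 1 matches Theorem 2 in $\kappa$, $\log|\mathcal F|$ and $T$ simultaneously, up to logarithms. We do not claim that the logarithmic factors, or the factor $d^4$ in Example 1, are optimal. Part 2 shows that the forward shape assumption alone is insufficient.

Part 3 concerns the usual condition for doubly robust inference, an $L_2$ density rate faster than $T^{-1/4}$, as in Assumption 5(i) of Zhou et al. (2023). That condition can be unattainable on a class where the conditional characteristic functions are estimable at nearly the parametric rate.

### 4.3 Size of the Markov test

We use the cross-fitted statistic of Zhou et al. (2023). Split the sample into a fixed number $L\ge2$ of consecutive chunks of equal length. For $l<L$, compute $\widehat p$ from the first $l$ chunks. Let $\widehat\varphi^{(l)}(\mu|x)$ and $\widehat\psi^{(l)}(\nu|y)$ be the exact characteristic functions of its forward and backward generators.

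Let $\widehat S(q,\mu,\nu)$ be the average of
$$\{e^{i\mu^\top X_{t+q}}-\widehat\varphi^{(l)}(\mu|X_{t+q-1})\}\{e^{i\nu^\top X_t}-\widehat\psi^{(l)}(\nu|X_{t+1})\} \tag{4}$$
over all $l<L$ and all windows $\{t,\dots,t+q\}$ inside chunk $l+1$. Let $N_q$ be the number of terms. The oracle statistic $S^*$ is the same average with the true functions $\varphi^*$ and $\psi^*$.

Fix frequencies $(\mu_b,\nu_b)$, $b\le B$, and lags $2\le q\le Q$. The test statistic is the largest absolute value among the real and imaginary parts of $\sqrt{N_q}\,\widehat S(q,\mu_b,\nu_b)$. Let $\widehat\Sigma_q$ be the sample second moment matrix of the $2B$ real and imaginary parts of (4). The critical value is the $1-\alpha$ quantile of $\max_q\|\widehat\Sigma_q^{1/2}Z_q\|_\infty$, where the $Z_q$ are independent standard normal vectors.

**Theorem 4.** *Suppose that Assumption 1 holds, the series is Markov, and $Q\le T/(2L)$. Then*
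$$\mathbb E\max_{b,q}|\widehat S(q,\mu_b,\nu_b)-S^*(q,\mu_b,\nu_b)|\le C\Big(\varrho_T+\frac{\log B}{T}\Big),$$
*where $C$ depends only on $c_1,c_2,L$.*

*Suppose further that $B$ and $Q$ are fixed, that $\sqrt T\varrho_T\to0$, and that some real or imaginary part of an oracle summand has variance bounded away from zero. Then the rejection probability tends to $\alpha$. The law and dimension of the series may vary with $T$, provided $c_1,c_2$ stay fixed.*

In the compactly supported setting of Example 1 revisited, the rate condition holds whenever $\omega_1>1$, for every fixed $d$ and $\omega_2$. For exact mixtures with density ratio at most $\kappa$ and $R$ polynomial in $T$, it holds whenever $\kappa G^2d^4\le T^{a}$ for some $a<1/2$.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Since $\zeta$ is nonincreasing in $\kappa$, we can fix $\kappa\ge1$ such that
$$a_0:=\varepsilon^2(p,\mathcal F)+\varepsilon^2(p',\mathcal F)+\zeta(p,\kappa)+\zeta(p',\kappa)+\kappa V^2/n\le2\{A(p)+A(p')\}.$$
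Note that $a_0\ge1/n$. Put $\lambda=p_1+p_1'$. Only rows with $0<\lambda(x)<\infty$ matter, and for these we set
$$\Delta(x)=\lambda(x)^{-1}\int|p-p'|(x,y)\,dy\le1 .$$
Normalizing the two rows gives $\|f_x^p-f_x^{p'}\|_1\le2\lambda\Delta/\max(p_1,p_1')\le4\Delta(x)$. The forward half of $\mathcal L$ is therefore at most $16\int\Delta^2\lambda$. Both $A$ and $\mathcal E$ are invariant under interchanging $x$ and $y$, so it suffices to prove
$$\int\Delta^2\lambda\le CK^4\{\mathcal E(p,p')+a_0\}. \tag{5}$$

We proceed in four steps. Step 1 approximates the densities by rows and by columns. Step 2 chooses a random input for Algorithm 1. Step 3 analyses one row, and Step 4 sums over rows and levels.

**Step 1.** Let $\bar f_x$ and $\bar b_y$ be the first elements of $\mathcal F$ nearest in Hellinger distance to $f^p_x$ and $b^p_y$. Put $r=\int\bar f_x\,p_1(x)\,dx$. Define primed objects from $p'$ in the same way, and let $\bar r=(r+r')/2$. Write $\lfloor\cdot\rfloor_n$ for rounding down to a multiple of $1/n$, and set
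$$\bar p(x,y)=\lambda(x)\Big\lfloor\frac{p_1(x)}{\lambda(x)}\Big\rfloor_n\bar f_x(y),\qquad
g_y=\Big\lfloor\frac{r(y)}{\bar r(y)}\Big\rfloor_n\bar b_y,\qquad
\tilde p(x,y)=\bar r(y)\,g_y(x),$$
with $0/0=0$. Both $\bar p(x,\cdot)/\lambda(x)$ and $g_y$ belong to $\mathcal G$. Define $\bar p'$, $g'_y$ and $\tilde p'$ likewise.

The densities $p_1(x)\bar f_x(y)$ and $p_2(y)\bar b_y(x)$ are within squared Hellinger distance $a_0$ of $p$. Marginalizing the first gives $h^2(p_2,r)\le a_0$. The two roundings cost at most $2/n$ and $1/n$ in $L_1$. By the triangle inequality,
$$h^2(p,\bar p)+h^2(p,\tilde p)+h^2(p',\bar p')+h^2(p',\tilde p')\le Ca_0. \tag{6}$$

Define the row error
$$\eta(x)=\lambda(x)^{-1}\int\big(|p-\bar p|+|p-\tilde p|+|p'-\bar p'|+|p'-\tilde p'|\big)\,dy,\qquad\bar\eta=\min(\eta,1).$$
Let $\lambda(x)\chi(x)^2$ be the contribution of row $x$ to the left side of (6). We have $|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$, so the Cauchy–Schwarz inequality gives $\eta\le4\chi+\chi^2$. Hence $\bar\eta\le5\chi$, and
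$$\int\bar\eta^2\lambda\le Ca_0. \tag{7}$$

Next put $M=64\kappa$ and
$$z_x(y)=\frac{g_y(x)+g_y'(x)}{\lambda(x)},\qquad H(x)=\int z_x\,1\{z_x>M\}\,\bar r\,dy .$$
We claim that
$$\int H\lambda\le Ca_0. \tag{8}$$
We use twice that $a>4b\ge0$ implies $a\le4(\sqrt a-\sqrt b)^2$. Let $p^\circ=p\,1\{p\le\kappa p_1p_2,\ p_2\le4r\}$. Then $p^\circ\le4\kappa\,p_1(x)r(y)$ and
$$h^2(p,p^\circ)\le\zeta(p,\kappa)+4h^2(p_2,r)\le5a_0 .$$
Together with (6), this gives
$$\iint\tilde p\,1\{\tilde p>16\kappa p_1r\}\le4h^2(\tilde p,p^\circ)\le Ca_0,$$
and the same holds for the primed objects. On the set where $\tilde p+\tilde p'>M\lambda\bar r$, the larger of $\tilde p$ and $\tilde p'$ exceeds $32\kappa\lambda\bar r\ge16\kappa\max(p_1r,p_1'r')$. The integral of $\tilde p+\tilde p'$ over this set is therefore at most $Ca_0$, which proves (8).

**Step 2.** The density $\bar r$ is a mixture of elements of $\mathcal F$. Draw $e_1,e_2,\dots$ independently from its mixing weights, independently of $\xi$. Then the points $Y_j=\xi_{j,e_j}$ are i.i.d. with density $\bar r$.

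Fix a level $\delta$, and put
$$\delta'=\delta/(2^{12}K),\qquad N=\lceil2^{15}KMV\rceil .$$
For each $\tau\ge\delta$, run Algorithm 1 on the triples $(e_j,g_{Y_j},g'_{Y_j})$, $j\le m_\tau$. The runs agree on their common levels, and they produce functions $u_\tau\in\mathcal U_{m_\tau}(\xi)$.

Fix a row $x$, and drop it from the notation. For $w\in\mathcal W_\tau$, let
$$\phi_{\tau,w}(y)=\frac{\ell_\tau(w(y);g_y(x),g'_y(x))}{\lambda},\qquad
\mathcal R_\tau(w)=\frac1\lambda\int\ell_\tau(w(y);p(x,y),p'(x,y))\,dy .$$
Write $E$ for integration against $\bar r$, and $\widehat E_\tau$ for the average over $Y_1,\dots,Y_{m_\tau}$. Homogeneity and the Lipschitz property of $\ell_\tau$ give
$$|E\phi_{\tau,w}-\mathcal R_\tau(w)|\le2\eta,\qquad\min_{w\in\mathcal W_\tau}E\phi_{\tau,w}\le2\eta,\qquad|Ez-1|\le\eta. \tag{9}$$
For the middle bound, take $w=\operatorname{sg}_\tau(\bar p(x,\cdot),\bar p'(x,\cdot))\in\mathcal W_\tau$, which has zero loss at $(\bar p,\bar p')$.

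Call the row *good* if
$$\tfrac12E\phi-2\delta'\le\widehat E_\tau\phi\le2E\phi+2\delta' \tag{10}$$
for all $\tau\ge\delta$ and all $\phi\in\{\phi_{\tau,w}:w\in\mathcal W_\tau\}\cup\{\tau z\}$. We claim that
$$\mathbb P(\text{the row is not good})\le1/n+KH/\delta'. \tag{11}$$

We may assume $H<\delta'$. Each such $\phi$ satisfies $0\le\phi\le\tau z$, so $\phi1\{z\le M\}$ lies in $[0,\tau M]$. Also $m_\tau\delta'/(\tau M)\ge8V$. By Lemma 2, this truncated function satisfies (10) with $\delta'$ in place of $2\delta'$, except with probability $2e^{-8V}$. There are at most $2e^{5V}$ pairs $(\tau,\phi)$, and $4e^{-3V}\le1/n$.

The remainder $\phi1\{z>M\}$ is dominated by $z1\{z>M\}$, whose mean is $H<\delta'$. By Markov's inequality, the $\widehat E_\tau$-average of the latter exceeds $\delta'$ for some $\tau$ with probability at most $KH/\delta'$. This proves (11).

**Step 3.** Define
$$\Gamma_\delta(x)=\frac1\lambda\sum_{\tau\ge\delta}\frac{16}{\tau}\int\{u_\tau(p-p')-u_\tau^2(p+p')\}\,dy .$$
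At inactive levels $u_\tau(x,\cdot)=0$. Applying Lemma 1 from the first active level and integrating over $y$ gives
$$\Gamma_\delta\ge\sum_{\tau\text{ active}}\big\{\tfrac12\mathcal R_\tau(0)-4\mathcal R_\tau(\widehat w_\tau)\big\}. \tag{12}$$
Since $0\le\mathcal R_\tau\le\tau$, we always have $\Gamma_\delta\ge-4$.

Suppose the row is good. The function $\widehat w_\tau$ minimizes $\widehat E_\tau\phi_{\tau,w}$, so (9) and (10) yield
$$\mathcal R_\tau(\widehat w_\tau)\le2\eta+2\min_w\widehat E_\tau\phi_{\tau,w}+4\delta'\le10\eta+8\delta'. \tag{13}$$
If $\eta>\delta'$, then (12), (13) and the bound $\Gamma_\delta\ge-4$ give $\Gamma_\delta\ge-72K\bar\eta$.

Now let $\eta\le\delta'$. By (9) and (10), $1/4\le\widehat E_\tau z\le3$ for all $\tau\ge\delta$. The criterion in Step 3 of Algorithm 1 reads $\widehat E_\tau\phi_{\tau,0}>\delta\widehat E_\tau z$. Using (9) and (10) again, we obtain
$$\begin{aligned}
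\mathcal R_\tau(0)&\ge\delta/8-3\delta'\ge\delta/10&&\text{at the first active level},\\
\mathcal R_\tau(0)&\le6\delta+6\delta'\le7\delta&&\text{at every inactive level}.
\end{aligned}$$
Let $S=\sum_{\tau\text{ active}}\mathcal R_\tau(0)$. If some level is active, then $S\ge\delta/10$, and (12) and (13) give
$$\Gamma_\delta\ge S/2-72K\delta'\ge S/2-\delta/40\ge S/4 .$$
If no level is active, then $\Gamma_\delta=S=0$. In either case, (2) gives $\Delta\le\delta+\sum_{\tau\ge\delta}\mathcal R_\tau(0)\le8K\delta+S$. Hence $\Gamma_\delta\ge\frac14[\Delta-8K\delta]_+$.

Combining the two cases with (11), and using $\Delta\le1$ and $\Gamma_\delta\ge-4$, we get
$$\mathbb E\,\Gamma_\delta\ge\tfrac14[\Delta-8K\delta]_+1\{\bar\eta\le\delta'\}-72K\bar\eta\,1\{\bar\eta>\delta'\}-5\Big(\frac1n+\frac{KH}{\delta'}\Big). \tag{14}$$

**Step 4.** Let $\Psi=\sum_{\delta\in\mathcal T}\frac\delta4[\Delta-8K\delta]_+1\{\bar\eta\le\delta'\}$. Multiply (14) by $\delta$ and sum over $\mathcal T$. The levels with $\delta'<\bar\eta$ sum to at most $2^{13}K\bar\eta$, so
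$$\Psi\le\sum_\delta\delta\,\mathbb E\,\Gamma_\delta+C(K^2\bar\eta^2+K^3H+1/n). \tag{15}$$

If $\Delta\ge16K/n$, some level satisfies $\Delta/(32K)<\delta\le\Delta/(16K)$. If $\bar\eta\le\delta'$ at this level, then $\Psi\ge\Delta^2/(256K)$. Otherwise $\Delta\le2^{17}K^2\bar\eta$. In all cases,
$$\Delta^2\le256K\Psi+C(K^4\bar\eta^2+K^2/n^2). \tag{16}$$

Finally, recall that $u_\tau\in\mathcal U_{m_\tau}(\xi)$, that $m_\tau=N\tau/\delta$, and that $N\le CK\kappa V$. By Fubini's theorem,
$$\begin{aligned}
\sum_\delta\delta\int\mathbb E\,\Gamma_\delta\,\lambda
&=\sum_\delta\sum_{\tau\ge\delta}\frac{16\delta}{\tau}\,\mathbb E\{(P-P')u_\tau-(P+P')u_\tau^2\}\\
&\le\sum_\delta\sum_{\tau\ge\delta}\frac{16\delta}\tau\Big\{\mathcal E(p,p')+\frac{18m_\tau V}{n}\Big\}
\le32K\,\mathcal E(p,p')+\frac{CK^3\kappa V^2}{n}.
\end{aligned}$$
Integrate (15) and (16) against $\lambda$, which has mass $2$, and apply (7) and (8). This gives (5). ∎

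### A.2 Proof of Theorem 2

For $u\in\mathcal U_m$, the expression inside the brackets defining $\mathcal E(p,p')$ equals
$$\{(\mathbb P_n-P')u-P'u^2-9mV/n\}+\{(\mathbb P_n-P)(-u)-Pu^2-9mV/n\}.$$
Hence $\mathcal E(p,p')\le D(p)+D(p')$ for every data set. Theorem 1 is a deterministic statement about all pairs of densities, so it applies to $(p^*,\widehat p)$. By the definition of $\widehat p$,
$$\mathcal L(\widehat p,p^*)\le CK^4\{D(p^*)+A(p^*)\}. \tag{17}$$

Suppose first that the $n$ pairs are independent with density $p^*$. Since $e^v\le1+v+v^2$ for $|v|\le1$, each fixed $u$ with $|u|\le1$ satisfies
$$\mathbb E\exp\{n(\mathbb P_n-P^*)u-nP^*u^2\}\le1 .$$
Jensen's inequality and (3) then give
$$\exp\{n\,\mathbb E D(p^*)\}\le1+\sum_{m\ge1}e^{8mV-9mV}\le2 .$$
So $\mathbb E D(p^*)\le1/n\le A(p^*)$, and (17) bounds the risk by $CK^4A(p^*)$.

Under Assumption 1, the joint law of the pairs is within $n\beta(t_0)\le1/T$ of the product law in total variation, by induction on the number of pairs. As $\mathcal L\le8$, dependence adds at most $8/T$ to the risk. The theorem follows from $K\le C\log T$, $n\ge T/(C\log T)$ and $V\le\log(T|\mathcal F|)$. ∎

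### A.3 Proof of Theorem 3

We apply Lemma 3 to three families $p_\theta=p_0+\sum_{j\le J}\theta_jv_j$. In each, $p_0\ge\frac12\pi\otimes\pi$, where $\pi$ is the common marginal. The transition densities are therefore at least $\pi/4$, and Doeblin's coupling gives $\beta(t)\le(3/4)^t$.

**Part 1.** Let $b_{l,g}$, for $l\le k$ and $g\le G$, be densities that put mass at least $3/4$ on their own members of a family of disjoint intervals. Integrating over these intervals gives $\|\sum c_{l,g}b_{l,g}\|_1\ge\frac12\sum|c_{l,g}|$. Applying this in each variable gives the same bound for tensor products, with constant $1/4$.

Put $\pi_l=G^{-1}\sum_gb_{l,g}$, $\pi=k^{-1}\sum_l\pi_l$ and $\psi_{l,i}=b_{l,2i-1}-b_{l,2i}$. With $a^2=kG^2/(8T)\le1$, define
$$p_0=\frac12\,\pi\otimes\pi+\frac1{2k}\sum_l\pi_l\otimes\pi_l,\qquad
v_{l,i,j}=\frac a{4kG^2}\,\psi_{l,i}\otimes\psi_{l,j}\quad(i,j\le G/2).$$
There are $J=kG^2/4$ perturbations. They have zero marginals, and they satisfy $\sum|v|\le ap_0/2$ and $\|v\|_1\le a/(kG^2)$. Hence $\iint v^2/p_0\le a^2/(2kG^2)=1/(16T)$. The separation condition of Lemma 3 holds with $s=a/(4kG^2)$. So the forward risk is at least $(a/64)^2$, a constant multiple of $kG^2/T$.

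It remains to check that these chains belong to the stated classes. We have $p_\theta\le\frac32p_0\le2k\,\pi\otimes\pi$. If the $b_{l,g}$ have disjoint supports, both generators take values in the dictionary
$$\Big\{\tfrac12\pi+\tfrac12\pi_l+\tfrac a{4G}\textstyle\sum_j\pm\psi_{l,j}\Big\},$$
which has $k2^{G/2}$ elements. If instead $k=1$ and $b_{1,g}$ is the $N(3g,1)$ density, then $p_\theta$ is a positive combination of the products $b_{1,g}\otimes b_{1,g'}$. Both generators are then mixtures of the $b_{1,g}$.

**Part 2.** Let $b_1,b_2$ be the two Gaussian densities, $\pi=(b_1+b_2)/2$, $p_0=\pi\otimes\pi$ and $J=4T$. Partition $\mathbb R$ into sets $I_j^\pm$, $j\le J$, of equal $\pi$-mass, and put
$$v_j(x,y)=\tfrac14\,\pi(x)\,(1_{I_j^+}-1_{I_j^-})(x)\,(b_1-b_2)(y).$$
These functions have disjoint supports and zero marginals. Moreover $|v_j|\le p_0/2$ and $1/(4J)\le\|v_j\|_1\le1/(2J)$, so $\iint v_j^2/p_0\le1/(16T)$. The forward generator is $\frac34b_1+\frac14b_2$ or $\frac14b_1+\frac34b_2$. Lemma 3 with $s=1/(4J)$ bounds the risk below by $1/256$.

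**Part 3.** Let $p_0=1$ on $[0,1]^2$, and divide $[0,1]$ into $J=\lceil2\sqrt T\rceil$ equal intervals. Let $\psi_j$ equal $1$ and $-1$ on the two halves of the $j$th interval and $0$ elsewhere. Put $v_j=\frac12\psi_j\otimes\psi_j$, so that $\iint v_j^2=1/(4J^2)\le1/(16T)$. Both generators lie in the dictionary $\{1\pm\psi_j/2\}$, of size $2J\le6\sqrt T$.

The squared $L_2$ distance between $p_\theta$ and $p_{\theta'}$ is $J^{-2}$ times the Hamming distance between $\theta$ and $\theta'$. Let $p_{\widehat\theta}$ be nearest to $\widehat f$ in $L_2$. Then $\|p_{\widehat\theta}-p_\theta\|_2\le2\|\widehat f-p_\theta\|_2$, and Lemma 3 bounds the risk below by $1/(16J)$.

For the Hellinger loss, clip $\widehat f$ to $[1/2,3/2]$. This does not increase the loss, and on that range the two losses are equivalent. ∎

### A.4 Proof of Theorem 4

Fix $l$, and consider the sum over chunk $l+1$ of the differences between (4) and its oracle version. Each difference has modulus at most $8$, so deleting the first $t_0$ terms costs $O(\log T)$. The joint law of the training data and the remaining observations is within $T^{-2}$ of the product law in total variation. At a further cost $O(1/T)$ in expectation, we may therefore treat them as independent.

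Let $e_f(x)$ and $e_b(x)$ be the $L_1$ errors of the two fitted generators at $x$. Put $\Lambda=\sum_t\{e_f^2(X_t)+e_b^2(X_t)\}$, summed over the remaining observations. By Theorem 2, $\mathbb E\Lambda\le CT\varrho_T$.

Write $U_t$ and $U_t'$ for the two oracle factors in (4), and put
$$a_t=(\varphi^*-\widehat\varphi^{(l)})(\mu|X_{t+q-1}),\qquad a_t'=(\psi^*-\widehat\psi^{(l)})(\nu|X_{t+1}).$$
The difference of summands is $U_ta_t'+a_tU_t'+a_ta_t'$. At all frequencies, $|a_t|\le e_f(X_{t+q-1})$ and $|a_t'|\le e_b(X_{t+1})$. Hence $|\sum_ta_ta_t'|\le\Lambda/2$.

By the Markov property, $U_ta_t'$ has mean zero given the training data and the remaining observations up to time $t+q-1$. Its modulus is at most $2e_b(X_{t+1})$, which is known at that time because $q\ge2$. Successive applications of Hoeffding's lemma give
$$\mathbb E\exp\Big\{\pm\operatorname{Re}\sum_tU_ta_t'-2\Lambda\Big\}\le1,$$
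and likewise for the imaginary part. Summing over $b$, $q$ and the signs, and applying Jensen's inequality, we obtain
$$\mathbb E\max_{b,q}\Big|\sum_tU_ta_t'\Big|\le4\,\mathbb E\Lambda+2\log(2BQ).$$
The reversed series is also Markov, so the same bound holds for $\sum_ta_tU_t'$. Now sum over $l$, and use $N_q\ge T/(2L)$ and $\log T\le CT\varrho_T$. This proves the first claim.

For the second claim, index the oracle summands by the right endpoint of their window, and stack their real and imaginary parts over $b$ and $q$. Apart from $O(1)$ boundary terms, these vectors form a bounded martingale difference sequence. Let $\Sigma$ be their covariance matrix.

As observed by Zhou et al. (2023), $\Sigma$ is block diagonal across lags. Indeed, in a product of two summands with different lags, the backward residual of the longer window has mean zero given all later observations. By mixing, the sample second moments of the oracle vectors differ from $\Sigma$ by $o_p(1)$. Replacing the oracle functions by the fitted ones changes these moments by $O_p(\varrho_T^{1/2})$, by the bound on $\mathbb E\Lambda$.

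Every subsequence has a further subsequence along which $\Sigma\to\Sigma_\infty\ne0$. A martingale difference array whose entries tend uniformly to zero, and whose sum of squares converges in probability to a constant, has asymptotically normal row sums with that variance (McLeish, 1974). By the Cramér–Wold device, the test statistic therefore converges in law to $\|N(0,\Sigma_\infty)\|_\infty$. This limit has a continuous distribution function that is strictly increasing on $(0,\infty)$. So the critical value converges in probability to its $1-\alpha$ quantile, and the rejection probability tends to $\alpha$. ∎

### A.5 Auxiliary Lemmas

The first lemma shows that the corrections in Step 4 of Algorithm 1 keep errors from compounding across levels.

**Lemma 1.** *Let $a,b\ge0$, let $\tau_0$ be a level, and let $w_\tau\in\{-1,0,1\}$ for $\tau\ge\tau_0$. Define $s_\tau$ and $u_\tau$ as in Algorithm 1, starting from $s_{\tau_0/2}=0$. Then*
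$$\sum_{\tau\ge\tau_0}\frac{16}\tau\{u_\tau(a-b)-u_\tau^2(a+b)\}\ge\sum_{\tau\ge\tau_0}\big\{\tfrac12\ell_\tau(0;a,b)-4\ell_\tau(w_\tau;a,b)\big\}.$$

**Proof.** By homogeneity and symmetry, assume $a+b=1$ and $v=a-b\ge0$. Put $F=\sum_\tau\ell_\tau(w_\tau;a,b)$. If every $w_\tau$ vanishes, the left side is zero and the right side is nonpositive.

Otherwise, let $\tau^*$ be the largest level with $w_{\tau^*}\ne0$. Since $(s_\tau-s_{\tau/2})^2\le4|w_\tau|$, telescoping shows that the left side is at least
$$w_{\tau^*}v-\tfrac14\sum_\tau\tau|w_\tau|\ge w_{\tau^*}v-\tau^*/2 .$$
By (2), the right side is at most $v/2-4F$.

If $w_{\tau^*}=1$, then $F\ge[\tau^*-v]_+$, so $v-\tau^*/2\ge v/2-F/2$.

If $w_{\tau^*}=-1$, then level $\tau^*$ contributes $\tau^*$ to $F$, and the larger levels contribute $[v-2\tau^*]_+$. Hence $\tau^*\le F$ and $v\le2F$, which give $-v-\tau^*/2\ge v/2-4F$. ∎

The second lemma is a form of Chernoff's bound.

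**Lemma 2.** *Let $\widehat\mu$ be the average of $m$ i.i.d. variables in $[0,b]$ with mean $\mu$. For $t>0$, we have $\mu/2-t\le\widehat\mu\le2\mu+t$ with probability at least $1-2e^{-mt/b}$.*

**Proof.** For $v\in[0,1]$, we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. Thus $\mathbb Ee^{m\widehat\mu/b}\le e^{2m\mu/b}$ and $\mathbb Ee^{-m\widehat\mu/b}\le e^{-m\mu/(2b)}$. Apply Markov's inequality to each. ∎

The last lemma is Assouad's argument for stationary chains.

**Lemma 3.** *Let $p_0$ be a density with both marginals equal to $\pi$. Let $v_1,\dots,v_J$ have zero marginals, with $\sum_j|v_j|\le p_0/2$ and $\iint v_j^2/p_0\le1/(16T)$. For $\theta\in\{\pm1\}^J$, observe $T$ steps of the stationary Markov chain with pair density $p_\theta=p_0+\sum_j\theta_jv_j$. Then every estimator of $\theta$ has worst-case expected Hamming error at least $J/4$.*

*If also $\|\sum_jc_jv_j\|_1\ge s\sum_j|c_j|$ for all real $c_j$, then the minimax forward risk is at least $(Js/4)^2$.*

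**Proof.** Let $\theta$ and $\theta'$ differ only in coordinate $j$. The two chains have the same marginal, so the Kullback–Leibler divergence between their laws is
$$(T-1)\operatorname{KL}(p_\theta,p_{\theta'})\le T\iint\frac{4v_j^2}{p_0/2}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior, each coordinate is therefore misestimated with probability at least $1/4$. This proves the first claim.

Given $\widehat f$, let $p_{\widehat\theta}$ be nearest in $L_1$ to $\pi(x)\widehat f_x(y)$. By the triangle inequality, $\int\|\widehat f_x-f_x^{p_\theta}\|_1\,\pi(x)\,dx$ is at least $s$ times the Hamming error of $\widehat\theta$. Jensen's inequality gives the second claim. ∎
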